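\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\\}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\capa}{cap}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}

\begin{document}

\begin{frontmatter}

\title{Projection onto isotone projection cones by Picard's method with several shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Picard's method projects a point onto a simplicial cone $A\R^m_+$ by solving linear systems with one fixed matrix $A^\top A+\gamma I$. Even for the best shift $\gamma$, it can need about $\sqrt\kappa$ systems per digit, where $\kappa$ is the condition number of $A^\top A$. It is shown that, for every isotone projection cone and for its dual, logarithmically many fixed shifts reduce the number of systems to a polynomial in $\log(m\kappa)$. The same bound holds for minimizing the sum of a Stieltjes quadratic form and an arbitrary separable convex function. The proof rests on a decomposition theorem. For any Stieltjes matrix $Q$ and any nonnegative diagonal matrix $V$, the inverse of $Q+V$ is spectrally equivalent to a multiple of the identity plus logarithmically many matrices $D(Q+\gamma I)^{-1}D$ with $D$ diagonal. The equivalence constants are doubly logarithmic in the spectral range and independent of the dimension.
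\end{abstract}

\end{frontmatter}

\section{Introduction}

Nearest points in convex cones are needed in order restricted statistics, in complementarity theory and in discrete obstacle and contact problems (see e.g. \cite{BC,CPS}). In many of these applications the cone is simplicial, $K=A\R^m_+$, and one of the matrices $A^\top A$, $(A^\top A)^{-1}$ has no positive entry off the diagonal. By results of Isac and N\'emeth \cite{IN86,IN92}, this property of $(A^\top A)^{-1}$ characterizes the \emph{isotone projection cones}, that is, the generating cones whose projection preserves the order they define. The same property of $A^\top A$ describes their duals. The monotone nonnegative cone is the standard example.

Barrios, Ferreira and N\'emeth \cite{BFN} proposed to project a point $z$ onto $K$ by Picard's iteration
\begin{equation}\label{eq:picard}
(A^\top A+\gamma I)x_{k+1}=-(A^\top A-\gamma I)|x_k|+2A^\top z,
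\end{equation}
with $\gamma=1$, and proved that $Ax_k^+$ tends to the projection for every simplicial cone. The iteration is also known as the modulus method \cite{Bai,vB}, and it is an instance of Peaceman--Rachford splitting \cite{LM}. Its matrix never changes, so it can be factored once or diagonalized by a fast transform. In contrast, semi-smooth Newton methods \cite{FN}, finite methods \cite{Cha,NN} and interior point methods \cite{Vladu} meet a new matrix at each step.

The weakness of \eqref{eq:picard} is its dependence on the condition number $\kappa$ of $A^\top A$. With the best shift its worst-case rate is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, see \cite{GB}, and for the monotone cone studied in \cite{BFN} the number $\kappa$ is of order $m^2$. For linear equations there is a classical remedy: a geometric sequence of shifts replaces $\sqrt\kappa$ by $\log\kappa$ \cite{PR}. However, that argument needs the two parts of the splitting to be commuting matrices \cite{BV}. For a sum of general strongly convex functions accessed through their proximal maps, the order $\sqrt\kappa$ cannot be improved \cite{WS}.

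We show that the sign condition above can take the place of commutativity. Put $\ell=\ln(12m\kappa)$. For every isotone projection cone and for its dual, we compute the projection with error at most $\varepsilon\|z\|$ using
\begin{equation}\label{eq:count}
O\big(\ell^4(\ln\ell)^2\,(\ell+\ln(1/\varepsilon))\big)
\end{equation}
products with $A^\top A$ and linear systems with matrices $A^\top A+\gamma I$ (Theorem~\ref{th:cone}). There are $O(\ell)$ shifts, and they depend only on $m$ and $\kappa$. Between these operations the method acts on vectors componentwise, and it never reads an entry of $A^\top A$. The nonnegativity constraint may be replaced by any separable convex function (Theorem~\ref{th:sep}). The main ingredient is Theorem~\ref{th:dec}, which approximates the inverse of an arbitrary nonnegative diagonal perturbation of a Stieltjes matrix by the inverses of its scalar perturbations.

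Section~\ref{sec:pre} fixes the notation and states the problems. The decomposition theorem is proved in Section~\ref{sec:dec}. Section~\ref{sec:pic} describes and analyzes the method. Section~\ref{sec:cmp} compares it with earlier methods and gives two examples, and Section~\ref{sec:con} lists some open questions.

\section{Preliminaries}\label{sec:pre}

The components of $x\in\R^m$ are written $x(a)$, $a=1,\dots,m$, and $\one$ is the vector of ones. Products, squares, absolute values and inequalities of vectors are componentwise, as are $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. For symmetric matrices, $G\preceq G'$ means that $G'-G$ is positive semidefinite. If $G$ is positive definite, then $\|x\|_G^2:=\lng x,Gx\rng$. To \emph{clip} an extended real number to a compact interval is to replace it by the nearest point of the interval. Constants in $O(\cdot)$ are absolute, and arithmetic is exact.

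The dual of a closed convex cone $K$ is $K^*:=\{x:\lng x,y\rng\ge0\ \forall y\in K\}$, and $P_K(z)$ is the point of $K$ nearest to $z$.

\begin{problem}[{\bf projection onto a simplicial cone}]\label{p:cone}
For a nonsingular $A\in\R^{m\times m}$ and a point $z\in\R^m$, compute $P_K(z)$, where $K=A\R^m_+$.
\end{problem}

We will treat it as a special case of the next problem.

\begin{problem}[{\bf separable convex perturbation}]\label{p:sep}
For a symmetric positive definite $Q\in\R^{m\times m}$ and proper closed convex functions $\varphi_a:\R\to\R\cup\{+\infty\}$, compute the unique minimizer $v_*$ of
\[
\tfrac12\lng v,Qv\rng+\sum_{a=1}^m\varphi_a(v(a)).
\]
\end{problem}

The minimizer is characterized by
\begin{equation}\label{eq:opt}
-(Qv_*)(a)\in\partial\varphi_a(v_*(a)),\qquad a=1,\dots,m.
\end{equation}
The points at which $\varphi_a$ has a subgradient form a nonempty interval. On this interval let $\varphi_a'(s)$ be any subgradient at $s$. Put $\varphi_a'=-\infty$ to the left of the interval and $\varphi_a'=+\infty$ to its right. We access the functions only through the map $\varphi'(v):=(\varphi_a'(v(a)))_{a=1}^m$.

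We assume that bounds for the spectrum of $Q$ are known and, after multiplying by a constant, that
\begin{equation}\label{eq:spec}
I\preceq Q\preceq\kappa I .
\end{equation}
Throughout, $\ell:=\ln(12m\kappa)$. A \emph{basic operation} is the product of a vector with $Q$, or with $(Q+\gamma I)^{-1}$ for a scalar \emph{shift} $\gamma\ge0$. Our methods perform $O(m)$ further arithmetic operations and comparisons per basic operation, so we count only basic operations.

A \emph{Stieltjes matrix} is a symmetric positive definite matrix with nonpositive off-diagonal entries. Such matrices obey the following maximum principle.

\begin{lemma}\label{l:max}
Let $G$ be a Stieltjes matrix and let $S\subseteq\{1,\dots,m\}$, possibly empty. If $x\ge0$ on $S$ and $Gx\ge0$ outside $S$, then $x\ge0$.
\end{lemma}
\begin{proof}
The vector $x^-$ vanishes on $S$, and $x^+$, $x^-$ have disjoint supports. Hence
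$0\le\lng x^-,Gx\rng=\lng x^-,Gx^+\rng-\|x^-\|_G^2\le-\|x^-\|_G^2$.
\end{proof}

Until the end of Section~\ref{sec:sep}, $Q$ is a Stieltjes matrix satisfying \eqref{eq:spec}. We rescale it so that its row sums are positive. Define
\[
w:=Q^{-1}\one,\qquad W:=\diag(w),\qquad L:=WQW,\qquad M:=W^2 .
\]
Lemma~\ref{l:max} gives $w\ge0$, and so $1=(Qw)(a)\le Q_{aa}w(a)\le\kappa w(a)$. Thus $L$ is a Stieltjes matrix, and
\begin{equation}\label{eq:scale}
w\ge\kappa^{-1}\one,\qquad \|w\|^2\le m,\qquad L\one=w,\qquad M\preceq L\preceq\kappa M .
\end{equation}
In particular,
\begin{equation}\label{eq:norms}
\kappa^{-1}\|x\|_\infty\le\|x\|_M\le\sqrt m\,\|x\|_\infty,\qquad x\in\R^m.
\end{equation}
Computing $w$ takes one basic operation. So does each product with $L$ or with $(L+\gamma M)^{-1}=W^{-1}(Q+\gamma I)^{-1}W^{-1}$. We will reduce Problem~\ref{p:sep} to the following linear problem.

\begin{problem}[{\bf diagonal perturbation}]\label{p:lin}
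For a nonnegative diagonal matrix $V$ and $y\in\R^m$, solve $Hx=y$, where $H:=L+V$.
\end{problem}

We will use Banach's fixed point theorem in the following form.

\begin{lemma}\label{l:banach}
Let $G$ and $P$ be symmetric positive definite, with $\alpha G^{-1}\preceq P\preceq G^{-1}$ for some $\alpha\in(0,1)$. Then Picard's sequence $x_{k+1}=x_k+P(y-Gx_k)$, $x_0=0$, satisfies
\[
\|x_k-G^{-1}y\|_G\le(1-\alpha)^k\|G^{-1}y\|_G,\qquad k=0,1,\dots.
\]
\end{lemma}
\begin{proof}
The spectrum of $I-G^{1/2}PG^{1/2}$ lies in $[0,1-\alpha]$. So the iteration map is a contraction with factor $1-\alpha$ for $\|\cdot\|_G$, and it fixes $G^{-1}y$.
\end{proof}

\section{A decomposition theorem for Stieltjes matrices}\label{sec:dec}

In this section $H=L+V$ is as in Problem~\ref{p:lin}. Put $c_{ab}:=-L_{ab}\ge0$ for $a\ne b$, and
\[
\mathcal E(f):=\sum_{a<b}c_{ab}\,(f(a)-f(b))^2 .
\]
Since $\|f\|_L^2=\mathcal E(f)+\lng w,f^2\rng$, we have $\mathcal E(f)\le\|f\|_L^2\le\|f\|_H^2$. For $\mu,g\in\R^m$, the $a$th component of $\mu\,Hg-g\,H\mu$ equals $\sum_{b\ne a}c_{ab}(\mu(b)g(a)-\mu(a)g(b))$. Taking the scalar product with $f$ gives Green's identity
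\begin{equation}\label{eq:green}
\lng\mu f,Hg\rng=\sum_{a<b}c_{ab}\big(f(a)-f(b)\big)\big(\mu(b)g(a)-\mu(a)g(b)\big)+\lng fg,H\mu\rng .
\end{equation}

The diagonal factors of our decomposition are built from the vectors
\[
p_t:=(H+tM)^{-1}H\one,\qquad h_t:=\one-p_t,\qquad t\ge0 .
\]
We have $H\one\ge0$ and $(H+tM)(p_s-p_t)=(t-s)Mp_s$. Therefore Lemma~\ref{l:max} gives
\begin{equation}\label{eq:mono}
0\le p_t\le p_s\le p_0=\one,\qquad 0\le s\le t .
\end{equation}
Moreover,
\begin{equation}\label{eq:h}
(H+tM)h_t=tM\one,\qquad Hh_t=tMp_t .
\end{equation}

\begin{remark}
The matrix $-M^{-1}H$ generates a killed Markov chain, and $h_t(a)$ is the probability that the chain started at $a$ outlives an exponential clock of rate $t$. In sufficiently regular Euclidean domains, a killed heat kernel is comparable to the free kernel multiplied on both sides by survival probabilities \cite{BGR,Var}. Those estimates suggested our construction, but they are not used in the proofs.
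\end{remark}

We start with an inequality of Hardy type. The second half of its proof is the standard argument for the capacitary strong type inequality, see \cite{FU,Maz}.

\begin{lemma}\label{l:hardy}
Let $0=t_0<t_1<\dots<t_d$ and
$\omega:=\sum_{i=1}^d(t_i-t_{i-1})\,M(p_{t_{i-1}}p_{t_i})$. Then
\[
\lng\omega,g^2\rng\le4\|g\|_H^2,\qquad\forall\,g\in\R^m .
\]
\end{lemma}
\begin{proof}
Put $\nu:=H\one\ge0$ and fix $S\subseteq\{1,\dots,m\}$. For $t\ge0$, let $q_t$ be the unique vector that vanishes on $S$ and satisfies $(H+tM)q_t=\nu$ outside $S$. By Lemma~\ref{l:max}, $0\le q_t\le p_t$. The vector $e_S:=\one-q_0$ equals $1$ on $S$. Its image $He_S=\nu-Hq_0$ vanishes outside $S$, and it is nonnegative on $S$ because $Hq_0\le0$ there. Define $\capa(S):=\lng\one,He_S\rng$.

Let $0\le s<t$. Subtracting $\lng p_t,(H+sM)p_s\rng=\lng p_t,\nu\rng$ from $\lng p_s,(H+tM)p_t\rng=\lng p_s,\nu\rng$, we get
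\[
(t-s)\lng p_s,Mp_t\rng=\lng\nu,p_s-p_t\rng .
\]
The same identity holds for $q_s$ and $q_t$, since both vanish on $S$. Hence the nonnegative function $\Psi(t):=\lng\nu,p_t-q_t\rng$ satisfies
\begin{align*}
\Psi(s)-\Psi(t)&=(t-s)\big(\lng p_s,Mp_t\rng-\lng q_s,Mq_t\rng\big)\\
&\ge(t-s)\sum_{a\in S}M_{aa}\,p_s(a)p_t(a).
\end{align*}
Summing over the pairs $(s,t)=(t_{i-1},t_i)$ yields
\begin{equation}\label{eq:cap}
\sum_{a\in S}\omega(a)\le\Psi(0)=\lng H\one,e_S\rng=\capa(S).
\end{equation}

As $H$ is a Stieltjes matrix, $\|\,|g|\,\|_H\le\|g\|_H$, so we may assume $g\ge0$. For $\theta>0$ let $S_\theta:=\{a:g(a)\ge\theta\}$, and put
\[
X:=\int_0^\infty2\theta\capa(S_\theta)\,d\theta,\qquad f:=\int_0^\infty e_{S_\theta}\,d\theta .
\]
Both integrands vanish for large $\theta$, because $e_\emptyset=0$. By \eqref{eq:cap}, $\lng\omega,g^2\rng\le X$. If $\theta\le\theta'$, then $e_{S_\theta}=1$ on the support of $He_{S_{\theta'}}$, and so $\lng e_{S_\theta},He_{S_{\theta'}}\rng=\capa(S_{\theta'})$. Integrating in both variables gives $\|f\|_H^2=X$. Also, $\lng g,He_{S_\theta}\rng\ge\theta\capa(S_\theta)$. Consequently
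\[
X/2\le\lng g,Hf\rng\le\|g\|_H\sqrt X,
\]
that is, $X\le4\|g\|_H^2$.
\end{proof}

The next lemma shows that the increments of $h_t$ can be used to split vectors and to reassemble them, at a cost that does not depend on the number of pieces. Note that the norms on the right-hand side of \eqref{eq:m3} do not involve $V$.

\begin{lemma}\label{l:mult}
Let $0=t_0<t_1<\dots<t_d$ satisfy $t_i\ge2t_{i-1}$, and let $\mu_i:=h_{t_i}-h_{t_{i-1}}$. Then, for all $g,f_1,\dots,f_d\in\R^m$,
\begin{align}
\sum_{i=1}^dt_i\|p_{t_i}g\|_M^2&\le8\|g\|_H^2,\label{eq:m1}\\
\sum_{i=1}^d\|\mu_ig\|_H^2&\le9\|g\|_H^2,\label{eq:m2}\\
\Big\|\sum_{i=1}^d\mu_if_i\Big\|_H^2&\le41\sum_{i=1}^d\|f_i\|_{L+t_iM}^2.\label{eq:m3}
\end{align}
\end{lemma}
\begin{proof}
Since $t_i\le2(t_i-t_{i-1})$, Lemma~\ref{l:hardy} gives
\begin{equation}\label{eq:m0}
\sum_it_i\lng M(p_{t_{i-1}}p_{t_i}),g^2\rng\le8\|g\|_H^2 .
\end{equation}
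Together with \eqref{eq:mono}, this proves \eqref{eq:m1}. From \eqref{eq:mono} and \eqref{eq:h} we also have
\begin{equation}\label{eq:mu}
0\le\mu_i\le p_{t_{i-1}},\qquad\sum_i\mu_i\le\one,\qquad H\mu_i=M(t_ip_{t_i}-t_{i-1}p_{t_{i-1}}).
\end{equation}

Identity \eqref{eq:green}, with $(\mu_i,g,\mu_ig)$ in place of $(\mu,f,g)$, reads
\[
\|\mu_ig\|_H^2=\sum_{a<b}c_{ab}\,\mu_i(a)\mu_i(b)\,(g(a)-g(b))^2+\lng g^2,\mu_i\,H\mu_i\rng .
\]
By \eqref{eq:mu}, $\sum_i\mu_i(a)\mu_i(b)\le1$ and $\mu_i\,H\mu_i\le t_iM(p_{t_{i-1}}p_{t_i})$. Summing over $i$ and using \eqref{eq:m0}, we bound the left-hand side of \eqref{eq:m2} by $\mathcal E(g)+8\|g\|_H^2$. This proves \eqref{eq:m2}.

To prove \eqref{eq:m3}, put
\[
g:=\sum_i\mu_if_i,\qquad X:=\Big(\sum_i\mathcal E(f_i)\Big)^{1/2},\qquad Y:=\Big(\sum_it_i\|f_i\|_M^2\Big)^{1/2}.
\]
By \eqref{eq:green},
\begin{equation}\label{eq:two}
\|g\|_H^2=\sum_i\sum_{a<b}c_{ab}\,(f_i(a)-f_i(b))\,\rho_i(a,b)+\sum_i\lng f_ig,H\mu_i\rng,
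\end{equation}
where
\begin{align*}
\rho_i(a,b)&:=\mu_i(b)g(a)-\mu_i(a)g(b)\\
&\phantom{:}=(\mu_i(a)+\mu_i(b))(g(a)-g(b))-\big((\mu_ig)(a)-(\mu_ig)(b)\big).
\end{align*}
Since $\sum_i(\mu_i(a)+\mu_i(b))^2\le4$, the triangle inequality and \eqref{eq:m2} give
\[
\Big(\sum_i\sum_{a<b}c_{ab}\,\rho_i(a,b)^2\Big)^{1/2}\le2\,\mathcal E(g)^{1/2}+\Big(\sum_i\mathcal E(\mu_ig)\Big)^{1/2}\le5\|g\|_H .
\]
By the Cauchy--Schwarz inequality, the first sum in \eqref{eq:two} is thus at most $5X\|g\|_H$. Next,
\[
t_i^{-1}(t_ip_{t_i}-t_{i-1}p_{t_{i-1}})^2\le t_ip_{t_i}^2+t_{i-1}p_{t_{i-1}}^2 .
\]
So \eqref{eq:mu}, \eqref{eq:m1} and the Cauchy--Schwarz inequality bound the second sum in \eqref{eq:two} by $4Y\|g\|_H$. Therefore $\|g\|_H^2\le(5X+4Y)^2\le41(X^2+Y^2)$, which implies \eqref{eq:m3}.
\end{proof}

We now group the increments of $h_t$ dyadically, as in the proof of the Rademacher--Menshov theorem. Let $\sigma>0$, let $n=2^r$ with $r\ge0$ an integer, and put
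\[
\gamma_0:=0,\qquad\gamma_j:=2^{j-1}\sigma\quad(1\le j\le n),\qquad\mu_{ij}:=h_{\gamma_j}-h_{\gamma_i}\quad(i<j).
\]
For $s=0,\dots,r$, let $\mathcal D_s$ consist of the pairs $((k-1)2^s,k2^s)$ with $1\le k\le2^{r-s}$. The union $\mathcal D$ of these sets has $2n-1$ elements. Define
\begin{equation}\label{eq:B}
B_\sigma:=(\gamma_nM)^{-1}+\sum_{(i,j)\in\mathcal D}\diag(\mu_{ij})\,(L+\gamma_jM)^{-1}\diag(\mu_{ij}).
\end{equation}

\begin{theorem}[decomposition theorem]\label{th:dec}
If $H\preceq\gamma_nM$, then
\[
\frac1{289(r+1)}\,(H+\sigma M)^{-1}\preceq B_\sigma\preceq44(r+1)\,(H+\sigma M)^{-1}.
\]
\end{theorem}
\begin{proof}
Put $G:=H+\sigma M$ and fix $y\in\R^m$.

For the upper bound, fix $s$, and let all sums in this paragraph run over $(i,j)\in\mathcal D_s$. Lemma~\ref{l:mult} applies to the shifts $t_k=\gamma_{k2^s}$. Define
\[
f_{ij}:=(L+\gamma_jM)^{-1}(\mu_{ij}y),\qquad\beta:=\sum\|f_{ij}\|_{L+\gamma_jM}^2=\Big\lng y,\sum\mu_{ij}f_{ij}\Big\rng .
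\]
The number $\beta$ is the contribution of $\mathcal D_s$ to $\lng y,B_\sigma y\rng$. Since $\sum\mu_{ij}^2\le\one$ and $\sigma\le\gamma_j$, we have $\sigma\|\sum\mu_{ij}f_{ij}\|_M^2\le\beta$. Adding \eqref{eq:m3} gives $\|\sum\mu_{ij}f_{ij}\|_G^2\le42\beta$. Hence $\beta\le\|y\|_{G^{-1}}\sqrt{42\beta}$, that is, $\beta\le42\|y\|_{G^{-1}}^2$. There are $r+1$ values of $s$. Moreover, $G\preceq2\gamma_nM$ implies $(\gamma_nM)^{-1}\preceq2G^{-1}$. The upper bound follows.

For the lower bound, note that each $j\in\{1,\dots,n-1\}$ is the midpoint of exactly one pair $(j',j'')\in\mathcal D$. Its halves $(j',j)$ and $(j,j'')$ belong to $\mathcal D$, and
\[
\mu_{j'j''}^2=\mu_{j'j}^2+\mu_{jj''}^2+2\mu_{j'j}\mu_{jj''}.
\]
Expanding $\mu_{0n}^2$ repeatedly by this rule, we obtain, for every $g\in\R^m$,
\begin{equation}\label{eq:split}
\lng y,g\rng=\lng y,(\one-\mu_{0n}^2)g\rng+\sum_{j=1}^n\lng\mu_{j-1,j}y,\mu_{j-1,j}g\rng+2\sum_{j=1}^{n-1}\lng\mu_{j'j}y,\mu_{jj''}g\rng .
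\end{equation}
We estimate the factors that contain $g$ by \eqref{eq:m1}, \eqref{eq:m2} and $L\preceq H$. First, $0\le\one-\mu_{0n}^2\le2p_{\gamma_n}$, so
\[
\gamma_n\|(\one-\mu_{0n}^2)g\|_M^2\le32\|g\|_G^2 .
\]
Second, $\mu_{j-1,j}\le p_{\gamma_{j-1}}$, while $\gamma_1=\sigma$ and $\gamma_j=2\gamma_{j-1}$ for $j\ge2$. Hence
\[
\sum_{j=1}^n\|\mu_{j-1,j}g\|_{L+\gamma_jM}^2\le9\|g\|_H^2+\sigma\|g\|_M^2+16\|g\|_H^2\le25\|g\|_G^2 .
\]
Third, $\mu_{jj''}\le p_{\gamma_j}$, and the pairs $(j,j'')$ are distinct elements of $\mathcal D_0\cup\dots\cup\mathcal D_{r-1}$. Hence
\[
\sum_{j=1}^{n-1}\|\mu_{jj''}g\|_{L+\gamma_jM}^2\le(9r+8)\|g\|_G^2 .
\]
In each of the three terms of \eqref{eq:split}, the squared dual norms of the factors that contain $y$ are distinct summands of $\lng y,B_\sigma y\rng$. The Cauchy--Schwarz inequality therefore gives
\[
\lng y,g\rng\le\big(\sqrt{32}+5+2\sqrt{9r+8}\,\big)\|y\|_{B_\sigma}\|g\|_G\le17\sqrt{r+1}\,\|y\|_{B_\sigma}\|g\|_G .
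\]
The choice $g=G^{-1}y$ completes the proof.
\end{proof}

\begin{remark}
Take $\sigma=1$, so that $H\preceq H+M\preceq2H$, and undo the scaling by $W$. Suppose that $V'$ is nonnegative and diagonal, with $Q+V'\preceq\Gamma I$ and $\Gamma\ge16$. The theorem then says that $(Q+V')^{-1}$ is equivalent to a multiple of $I$ plus $O(\ln\Gamma)$ matrices $D(Q+\gamma I)^{-1}D$ with $D$ diagonal. The loss is a factor $O(\ln\ln\Gamma)$ on each side. Nothing is assumed about the graph of $Q$ or about the set on which $V'$ is large.
\end{remark}

\section{Picard's method with several shifts}\label{sec:pic}

We solve Problems~\ref{p:lin}, \ref{p:sep} and \ref{p:cone}, in this order.

\subsection{The method for Problem~\ref{p:lin}}

The vectors $h_t$ in \eqref{eq:B} are not known in advance, so we first check that approximations suffice. Put $\eta:=2^{-2n-6}$. Let $\tilde B_\sigma$ be obtained from \eqref{eq:B} by replacing each $h_{\gamma_j}$, $1\le j\le n$, with a vector within distance $\eta$ of it in the maximum norm. \emph{Picard's method with several shifts} for a system $G'x=y$ is
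\begin{equation}\label{eq:pms}
x_{k+1}=x_k+\frac1{99(r+1)}\,\tilde B_\sigma(y-G'x_k),\qquad x_0=0 .
\end{equation}
When $G'=H+tM$, one step costs $2n$ basic operations.

\begin{lemma}\label{l:contr}
Let $H\preceq\gamma_nM$ and $G:=H+\sigma M$, and let $G'$ be symmetric with $\frac12G\preceq G'\preceq G$. Then the sequence \eqref{eq:pms} satisfies
\[
\|x_k-G'^{-1}y\|_{G'}\le\Big(1-\frac1{500^2(r+1)^2}\Big)^k\,\|G'^{-1}y\|_{G'} .
\]
\end{lemma}
\begin{proof}
For $f\in\R^m$, the number $\|f\|_{B_\sigma}$ is the Euclidean norm of the vector with blocks $(\gamma_nM)^{-1/2}f$ and $(L+\gamma_jM)^{-1/2}(\mu_{ij}f)$, $(i,j)\in\mathcal D$. Passing to $\tilde B_\sigma$ changes each component of each $\mu_{ij}$ by at most $2\eta$. We have $(L+\gamma_jM)^{-1}\preceq(\sigma M)^{-1}\preceq2^nG^{-1}$, and the middle matrix is diagonal. So the squared norm of the change in the block vector is at most
\[
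8n\,2^n\eta^2\|f\|_{G^{-1}}^2\le2312\,n(r+1)2^n\eta^2\|f\|_{B_\sigma}^2\le\tfrac14\|f\|_{B_\sigma}^2 .
\]
Here we used Theorem~\ref{th:dec} and $r+1\le n\le2^{n-1}$. By the triangle inequality, $\frac14B_\sigma\preceq\tilde B_\sigma\preceq\frac94B_\sigma$. Since $G^{-1}\preceq G'^{-1}\preceq2G^{-1}$, Theorem~\ref{th:dec} gives
\[
\frac1{2312(r+1)}\,G'^{-1}\preceq\tilde B_\sigma\preceq99(r+1)\,G'^{-1}.
\]
As $99\cdot2312<500^2$, the claim follows from Lemma~\ref{l:banach}.
\end{proof}

\begin{theorem}\label{th:lin}
Let $n=2^r$ satisfy $H\preceq2^{n-1}M$, and let $0<\zeta<1$. A vector $x$ with $\|x-H^{-1}y\|_H\le\zeta\|H^{-1}y\|_H$ can be computed by
\[
O\big(n(r+1)^2\,[\,n(n+\ell)+\ln(1/\zeta)\,]\big)
\]
basic operations, using only the shifts $1,2,4,\dots,2^{2n-2}$.
\end{theorem}
\begin{proof}
We approximate $h_t$ for $t=2^j$, in the order $j=2n-2,2n-3,\dots,0$. By \eqref{eq:h}, $h_t$ solves $G'x=tM\one$ with $G':=H+tM$. We have $\|h_t\|_{G'}^2=t\lng h_t,M\one\rng\le tm$, and \eqref{eq:norms} gives $\|\cdot\|_\infty\le\kappa t^{-1/2}\|\cdot\|_{G'}$. Thus a relative error $\eta/(\kappa\sqrt m)$ in the norm $\|\cdot\|_{G'}$ ensures an error at most $\eta$ in the maximum norm. Note that $\ln(\kappa\sqrt m/\eta)=O(n+\ell)$.

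If $j\ge n-1$, then $tM\preceq G'\preceq2tM$. Lemma~\ref{l:banach}, with $P=(2tM)^{-1}$ and $\alpha=1/2$, gives the required accuracy in $O(n+\ell)$ basic operations.

If $j\le n-2$, take $\sigma=2t$. The matrix $B_\sigma$ involves only the shifts $2^{j+1},\dots,2^{j+n}$, which have already been treated, so $\tilde B_\sigma$ is available. The hypotheses of Lemma~\ref{l:contr} hold, and $O((r+1)^2(n+\ell))$ steps of \eqref{eq:pms} suffice.

All $2n-1$ vectors are therefore obtained by $O(n^2(r+1)^2(n+\ell))$ basic operations. Finally, since $M\preceq H$, Lemma~\ref{l:contr} applies with $\sigma=1$ and $G'=H$. So $O((r+1)^2(1+\ln(1/\zeta)))$ further steps give $x$.
\end{proof}

\subsection{The method for Problem~\ref{p:sep}}\label{sec:sep}

We use the variable $x=W^{-1}v$ and put
\[
u:=W^{-1}v_*,\qquad R(x):=Lx+W\varphi'(Wx),\qquad N:=\lceil6\ell\rceil .
\]
The components of $R(x)$ may be infinite. Given $x\in\R^m$ and $\Delta>0$ with $\|x-u\|_\infty\le\Delta$, an \emph{outer step} computes a new point $\hat x$ as follows.
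\begin{enumerate}
\item For each $a$, let $g_0(a)$ be the number $(N/\Delta)R(x)(a)$ clipped to the interval $[-2\kappa Nw(a)^2,\,2\kappa Nw(a)^2]$.
\item For $i=0,\dots,N-1$, find $d_i\in[-1,1]^m$ such that
\begin{equation}\label{eq:inner}
\xi_i:=(L+\diag(|g_i|))\,d_i+g_i\quad\text{satisfies}\quad\|\xi_i\|_\infty\le1/\kappa,
\end{equation}
and put $g_{i+1}:=(g_i-|g_i|d_i)/2$.
\item Put $\bar d:=(d_0+\dots+d_{N-1})/N$ and $\hat x:=x+(\Delta/2)\bar d$.
\end{enumerate}
In effect, the step linearizes the functions $\varphi_a$ and approximately minimizes the resulting quadratic over a box. This idea is related to scaling methods in discrete convex analysis \cite{Mur} and to the box-constrained Newton method of \cite{CMTV}.

\begin{lemma}\label{l:cost}
An outer step can be carried out with one evaluation of $\varphi'$ and $O(\ell^4(\ln\ell)^2)$ basic operations. It uses $O(\ln(\kappa\ell))$ shifts, which depend only on $m$ and $\kappa$.
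\end{lemma}
\begin{proof}
Put $\Gamma:=\kappa(1+2N)$, and let $n=2^r$ be the least power of two with $2^{n-1}\ge\Gamma$. Then $n=O(\ln(\kappa\ell))=O(\ell)$ and $r+1=O(\ln\ell)$.

Suppose that $d_0,\dots,d_{i-1}$ have been found. Their components lie in $[-1,1]$, so $|g_i|\le|g_0|$. Hence $H:=L+\diag(|g_i|)$ satisfies $H\preceq\Gamma M$. Let $d:=-H^{-1}g_i$. Since $H(\one\pm d)=w+|g_i|\mp g_i\ge0$, Lemma~\ref{l:max} gives $\|d\|_\infty\le1$, and so $\|d\|_H^2\le\Gamma m$.

Apply Theorem~\ref{th:lin} with $y=-g_i$ and $\zeta:=(2\kappa^2)^{-1}(\Gamma m)^{-3/2}$, and let $d_i$ be the result clipped componentwise to $[-1,1]$. Clipping does not increase the error in any component. Thus \eqref{eq:norms} and $M\preceq H$ give $\|d_i-d\|_\infty\le\kappa\zeta\sqrt{\Gamma m}$. Because $H\one\ge0$, the absolute values in row $a$ of $H$ sum to at most $2H_{aa}\le2\Gamma m$. Therefore $\xi_i=H(d_i-d)$ satisfies \eqref{eq:inner}.

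As $\ln(1/\zeta)=O(\ell)$, each of the $N=O(\ell)$ vectors $d_i$ costs $O(\ell^3(\ln\ell)^2)$ basic operations.
\end{proof}

\begin{lemma}\label{l:outer}
If $\|x-u\|_\infty\le\Delta$, then $\|\hat x-u\|_\infty\le\frac23\Delta$.
\end{lemma}
\begin{proof}
If $x(a)>u(a)$, then \eqref{eq:opt} and the monotonicity of $\partial\varphi_a$ give $R(x)(a)\ge(L(x-u))(a)$. Also,
\[
|(L(x-u))(a)|\le2L_{aa}\Delta\le2\kappa w(a)^2\Delta .
\]
Clipping is monotone and fixes the points of its interval, so
\begin{equation}\label{eq:sign}
x(a)>u(a)\quad\Longrightarrow\quad\frac\Delta N\,g_0(a)\ge(L(x-u))(a).
\end{equation}
The same implication holds with both inequalities reversed.

Put $e:=\hat x-u$. The definitions of $\xi_i$ and $g_{i+1}$ give $Ld_i=2(g_{i+1}-g_i)+\xi_i$. Summing over $i$, we obtain
\begin{equation}\label{eq:Le}
Le=L(x-u)-\frac\Delta N\,g_0+\frac\Delta N\,g_N+\frac\Delta{2N}\sum_{i=0}^{N-1}\xi_i .
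\end{equation}

Let $e(a)$ be the largest component of $e$, and suppose that $e(a)>\frac23\Delta$. Since $e(a)=x(a)-u(a)+\frac\Delta2\bar d(a)$, the bound $\bar d(a)\le1$ forces $x(a)>u(a)$. Likewise, the bound $x(a)-u(a)\le\Delta$ forces $\bar d(a)>-\frac23$.

If $g_0(a)\le0$, then $g_N(a)\le0$. If $g_0(a)>0$, then all $g_i(a)$ are nonnegative, and the inequality between the arithmetic and geometric means gives
\[
g_N(a)=g_0(a)\prod_{i=0}^{N-1}\frac{1-d_i(a)}2\le g_0(a)\Big(\frac{1-\bar d(a)}2\Big)^N\le g_0(a)\Big(\frac56\Big)^N\le\frac{g_0(a)}{12m\kappa}.
\]
In both cases $g_N(a)/N\le w(a)^2/(6m)\le w(a)/6$. Using \eqref{eq:sign}, \eqref{eq:Le} and $\|\xi_i\|_\infty\le1/\kappa\le w(a)$, we conclude that
\[
(Le)(a)\le\tfrac16\Delta\,w(a)+\tfrac12\Delta\,w(a)=\tfrac23\Delta\,w(a).
\]
On the other hand, $L\one=w$ and the maximality of $e(a)$ give
\[
(Le)(a)=w(a)e(a)+\sum_{b\ne a}c_{ab}\,(e(a)-e(b))>\tfrac23\Delta\,w(a).
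\]
This contradiction shows that $e\le\frac23\Delta\one$. All the relations used remain valid when the signs of $x$, $\hat x$, $u$, $g_i$, $d_i$ and $\xi_i$ are changed together. Hence also $e\ge-\frac23\Delta\one$.
\end{proof}

\begin{theorem}\label{th:sep}
Let $Q$ be a Stieltjes matrix with $I\preceq Q\preceq\kappa I$, and let $v_*$ solve Problem~\ref{p:sep}. Let $v_0\in\R^m$ and $\varrho>0$ satisfy $\|v_0-v_*\|\le\varrho$. Put $x_0:=W^{-1}v_0$, and obtain $x_{k+1}$ from $x_k$ by an outer step with $\Delta=(2/3)^k\kappa\varrho$. Then
\[
\|Wx_k-v_*\|\le\kappa\sqrt m\,(2/3)^k\varrho,\qquad k=0,1,\dots.
\]
In particular, for $0<\varepsilon<1$, an error at most $\varepsilon\varrho$ is reached with $O(\ell+\ln(1/\varepsilon))$ evaluations of $\varphi'$ and
\[
O\big(\ell^4(\ln\ell)^2\,(\ell+\ln(1/\varepsilon))\big)
\]
basic operations. Only $O(\ln(\kappa\ell))$ shifts occur, and they depend only on $m$ and $\kappa$.
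\end{theorem}
\begin{proof}
By \eqref{eq:norms}, $\|x_0-u\|_\infty\le\kappa\|v_0-v_*\|\le\kappa\varrho$. Lemma~\ref{l:outer} and induction give $\|x_k-u\|_\infty\le(2/3)^k\kappa\varrho$. Since $\|Wx_k-v_*\|=\|x_k-u\|_M$, the error bound follows from \eqref{eq:norms}. The cost follows from Lemma~\ref{l:cost}.
\end{proof}

\subsection{The method for Problem~\ref{p:cone}}

Multiplying $A$ by a positive number does not change the cone, so we may normalize $A^\top A$ as in \eqref{eq:spec}. Recall that $K^*=(A^\top)^{-1}\R^m_+$ and that, by Moreau's theorem \cite{Mor},
\begin{equation}\label{eq:moreau}
P_K(z)=z+P_{K^*}(-z).
\end{equation}

\begin{theorem}\label{th:cone}
Let $K=A\R^m_+$ and $Q:=A^\top A$, with $I\preceq Q\preceq\kappa I$. Assume that $Q$ or $Q^{-1}$ is a Stieltjes matrix, that is, $K^*$ or $K$ is an isotone projection cone. Then, for every $z\in\R^m$ and $0<\varepsilon<1$, a point $y$ with
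\[
\|y-P_K(z)\|\le\varepsilon\|z\|
\]
can be computed by one product with $A^\top$, one product with $A$, and the number \eqref{eq:count} of basic operations. Only $O(\ln(\kappa\ell))$ shifts occur, and they depend only on $m$ and $\kappa$.
\end{theorem}
\begin{proof}
We may assume $z\ne0$. Suppose first that $Q$ is a Stieltjes matrix. Let $\varphi_a(s):=-(A^\top z)(a)\,s$ for $s\ge0$, and $\varphi_a(s):=+\infty$ for $s<0$. Problem~\ref{p:sep} then minimizes $\|Av-z\|$ over $v\ge0$. Thus $P_K(z)=Av_*$ and $\|v_*\|\le\|Av_*\|\le\|z\|$. Theorem~\ref{th:sep}, with $v_0=0$ and $\varrho=\|z\|$, yields $v$ with $\|v-v_*\|\le\varepsilon\|z\|/\sqrt\kappa$ at the stated cost. Since $\|v^+-v_*\|\le\|v-v_*\|$, the point $y:=Av^+$ has the required accuracy.

Suppose now that $Q^{-1}$ is a Stieltjes matrix. We have $K^*=A'\R^m_+$ with $A':=\sqrt\kappa\,AQ^{-1}$. The matrix $Q':=A'^\top A'=\kappa Q^{-1}$ is a Stieltjes matrix, and $I\preceq Q'\preceq\kappa I$. Each basic operation for $Q'$ costs one basic operation for $Q$, because $Q'^{-1}=Q/\kappa$ and
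\[
(Q'+\gamma I)^{-1}=\frac1\gamma I-\frac\kappa{\gamma^2}\Big(Q+\frac\kappa\gamma I\Big)^{-1},\qquad\gamma>0 .
\]
Apply the first case to $K^*$ and $-z$, and use \eqref{eq:moreau}.
\end{proof}

The freedom in the choice of the $\varphi_a$ also covers symmetric $H$-matrices with positive diagonal, a class commonly assumed for modulus methods \cite{Bai}. The \emph{comparison matrix} $Q_c$ of $Q$ has the same diagonal as $Q$ and the off-diagonal entries $-|Q_{ab}|$.

\begin{corollary}
Let $Q$ be symmetric, with off-diagonal entries of arbitrary signs, and let both $Q$ and $Q_c$ satisfy \eqref{eq:spec}. If basic operations for both matrices are allowed, then the operation count of Theorem~\ref{th:sep} holds for Problem~\ref{p:sep}. If $Q=A^\top A$, then that of Theorem~\ref{th:cone} holds for Problem~\ref{p:cone}.
\end{corollary}
\begin{proof}
We use Gremban's doubling \cite{Gre}. The matrix
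\[
\hat Q:=\frac12\begin{pmatrix}Q_c+Q&Q_c-Q\\Q_c-Q&Q_c+Q\end{pmatrix}
\]
has nonpositive off-diagonal entries. It acts as $Q_c$ on the vectors $(v,v)$ and as $Q$ on the vectors $(v,-v)$. Hence it is a Stieltjes matrix satisfying \eqref{eq:spec}, and each of its basic operations costs one for $Q$ and one for $Q_c$. The function
\[
\tfrac12\lng(v,v'),\hat Q(v,v')\rng+\sum_a\varphi_a(v(a))+\sum_a\varphi_a(-v'(a))
\]
is invariant under $(v,v')\mapsto(-v',-v)$, so its unique minimizer satisfies $v'=-v$. On that subspace it is twice the objective of Problem~\ref{p:sep}. Its minimizer is therefore $(v_*,-v_*)$, and we apply Theorem~\ref{th:sep} from the point $(v_0,-v_0)$. The statement on cones follows as in the first case of Theorem~\ref{th:cone}.
\end{proof}

\section{Comparison with earlier methods}\label{sec:cmp}

\subsection{Theoretical comparison}

No single shift in \eqref{eq:picard} gives a bound like \eqref{eq:count}. Take $z=Au$, where $u$ has positive components, and let $x_0-u$ be a small eigenvector of $A^\top A$ with eigenvalue $\lambda$. The iterates remain positive, and each step multiplies the error by $(\gamma-\lambda)/(\gamma+\lambda)$. Let $\kappa$ be the exact condition number. For one of the two extreme eigenvalues, this factor has modulus at least $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, whatever $\gamma>0$ is. So when $\kappa$ grows like a power of $m$, Theorem~\ref{th:cone} replaces a polynomial number of linear systems by a polylogarithmic one.

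The finite methods of Chandrasekaran \cite{Cha} and of N\'emeth and N\'emeth \cite{NN} are exact, but they may solve about $m$ different systems. For a Stieltjes matrix and the constraint $v\ge0$, Vladu's interior point method \cite{Vladu} needs $m^{1/3}$ systems, up to logarithmic factors, each with a new diagonal perturbation of $Q$. Theorem~\ref{th:sep} needs polylogarithmically many systems, all with scalar perturbations. It also allows two-sided bounds, $\ell_1$ terms and any other separable convex function.

If the entries of $Q$ are listed, graph algorithms can be used. Chen, Peng and Wang \cite{CPW} minimize a Laplacian quadratic over $v\ge0$ in time nearly linear in the number of nonzero entries, and \cite{CKLPGS} gives almost linear time for flow problems with convex costs. For sparse matrices we claim no improvement on their sequential running times. The randomized method of \cite{JLMSST} recovers a Laplacian preconditioner through matrix-vector products. Like our Theorem~\ref{th:lin}, it decreases a shift geometrically, but its running time is about $m^2$. Our method is deterministic, and its work outside the basic operations is nearly linear in $m$ even when $Q$ is dense.

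For linear equations, the matrix \eqref{eq:B} is related to multilevel preconditioners \cite{BPX} and to methods that embed an irregular domain in one with a fast solver \cite{PW}. The proof of Theorem~\ref{th:dec} follows the usual pattern for additive preconditioners, with one bound for splitting a vector and one for reassembling it. The classical analyses obtain these bounds from the geometry of a mesh and of a boundary. Here they come from Lemma~\ref{l:hardy}, which holds for every Stieltjes matrix.

\subsection{Examples}

Consider first the cone $K=\{x:x(1)\ge\dots\ge x(m)\ge0\}$. As shown in \cite{BFN}, $K^*=A\R^m_+$, where $A^\top A$ is a tridiagonal Stieltjes matrix with eigenvalues
\[
2+2\cos\frac{2i\pi}{2m+1},\qquad i=1,\dots,m .
\]
The smallest eigenvalue is of order $m^{-2}$ and the largest is less than $4$. In the worst case, iteration \eqref{eq:picard} thus needs on the order of $m^2$ steps per digit with $\gamma=1$, and on the order of $m$ steps with the best shift. Theorem~\ref{th:cone} applies with $\ell=O(\ln(2m))$. This example only illustrates the count, since for this cone the projection can be found in linear time by pooling adjacent violators \cite{BC}.

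Next, let the indices run over a periodic grid $(\mathbb Z/2^q\mathbb Z)^d$ with $m$ points. Let $Q_{ab}=\theta(a-b)$, where $\theta$ is even, $\theta(a)\le0$ for $a\ne0$, and $\delta:=\sum_a\theta(a)>0$. An example is the dense matrix $\Lambda^s+\delta I$, where $\Lambda$ is the graph Laplacian of the grid and $0<s<1$. The spectrum of $Q$ lies in $[\delta,2\theta(0)]$, so we may take $\kappa=2\theta(0)/\delta$. Once the eigenvalues have been computed, each basic operation takes two fast Fourier transforms.

Let each $\varphi_a$ be a linear function restricted to a closed interval, and let this interval be $\{0\}$ outside a given set of grid points. Then Problem~\ref{p:sep} is a one- or two-obstacle problem on that set, with zero exterior values. If $\kappa$ is polynomial in $m$, Theorem~\ref{th:sep} solves it in
\[
m\,(\ln m)^{O(1)}\ln(2/\varepsilon)
\]
arithmetic operations, using only Fourier transforms and componentwise operations. The bound is uniform over all sets, obstacles and kernels of this kind.

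\section{Conclusions}\label{sec:con}

For isotone projection cones and their duals, the fixed linear systems of Picard's method suffice to compute the projection with a polylogarithmic operation count. This requires several shifts, combined through suitable diagonal weights. The same holds for every separable convex perturbation of a Stieltjes quadratic form.

The results are asymptotic. Our constants are large and we have made no numerical experiments, so the practical value of the method remains to be tested. We do not know whether the factors $r+1$ in Theorem~\ref{th:dec} can be avoided by other weights, or what the least possible power of $\ell$ in \eqref{eq:count} is. Another question is whether the results extend to nonsymmetric $M$-matrices, since the proof of Lemma~\ref{l:hardy} depends on symmetry.

\end{document}
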